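# Optimal Fixed-Instance Convergence Rates for a Class of Convex-Concave Saddle-Point Problems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how slowly a first-order method can be forced to converge on one fixed problem $\min_x F(x)+H(g(x))$. Here $H$ is convex and Lipschitz, the coupling $\langle g(x),y\rangle$ is smooth and convex in $x$, the space is $\ell_2$, and each iteration makes two proximal calls. A nonincreasing sequence $(r_k)$ can be forced on every deterministic or randomized method, up to a constant and at all iterations at once, if and only if $\sum_k k\,r_k^2<\infty$. For strongly convex $F$ the condition is $\sum_k k^3r_k^2<\infty$. Hence, in the $\liminf$ rates $1/(k\sqrt{\log k})$ and $1/(k^2\sqrt{\log k})$ of Zhu, Liu and Tran-Dinh, no method can raise the power of the logarithm or replace $\liminf$ by $\lim$. When $g$ is affine and $F$ has no smooth term, we find the exact minimax constant for every such sequence. In particular, an explicit primal-dual method has error at most $M_gM_HR/(2k+1)$ after $k$ iterations, and no method has a smaller guarantee. Here $M_g$ and $M_H$ are the Lipschitz constants and $R$ bounds the initial distance to a solution.

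**Keywords** Convex-concave saddle-point · primal-dual algorithms · lower complexity bounds · exact minimax rates · cone constrained convex optimization

**Mathematics Subject Classification** 90C25 · 90C60

## 1 Introduction

This paper studies the convergence rates that first-order methods can achieve on the saddle-point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \big\{F(x)+\langle g(x),y\rangle-H^*(y)\big\}.\tag{SP}$$

Here $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces, $F=f+h$ is the sum of a smooth and a possibly nonsmooth convex function, and $H$ is convex and Lipschitz. The map $g$ may be nonlinear, provided that the coupling term is convex in $x$. The associated primal problem is

$$\mathcal P^\star:=\min_{x}\ \big\{\mathcal P(x):=F(x)+H(g(x))\big\},\tag{P}$$

and we write $e_k:=\mathcal P(x^k)-\mathcal P^\star$ for the error of the $k$-th output. The model includes regularized regression with a Lipschitz loss, two-set feasibility, and exact penalty forms of cone constrained programs.

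The worst-case error has order $1/k$, or $1/k^2$ if $F$ is strongly convex [15]. Zhu, Liu and Tran-Dinh [21], extending [18], showed that each fixed problem can be solved faster than this. For $g$ affine or bounded, their two algorithms satisfy, respectively,

$$\liminf_{k\to\infty}k\sqrt{\log k}\;e_k=0\qquad\text{and}\qquad\liminf_{k\to\infty}k^2\sqrt{\log k}\;e_k=0.\tag{1}$$

They associate this gain with iteration counts that exceed the dimension. We ask how large the gain can be, over all possible methods.

**Limitation of existing work.** The available results leave this open for three reasons.

- *One horizon at a time.* The lower bounds of [12,15] use a different problem for each $k$, so they do not restrict the tail of $(e_k)$ on any one problem.
- *One method at a time.* The slowly converging examples of [5,17,20] are fixed problems, but each is built for a particular algorithm or flow.
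- *Inexact constants.* For affine $g$, the standard guarantees [3,13] are about $2M_gM_HR/k$. This is four times the classical lower bound for linear equations [12].

**Our approach.** We regard the squared distance $R^2$ as a budget that a problem must spread over all horizons. To each target sequence $r$ we attach a cost $\Lambda(r)$, computed from a convex envelope. The slopes of this envelope give both the coefficients of a hard problem and the parameters of an algorithm, so the two bounds meet exactly.

**Our contributions.** Our results are as follows; see also Table 1.

(a) **An exact law for affine coupling.** If $f=0$ and $g$ is affine, then for every positive nonincreasing sequence $r$, finite or infinite,
$$\inf_{\text{methods}}\ \sup_{\text{problems}}\ \inf_k\ \frac{e_k}{r_k}=\frac{M_gM_HR}{\sqrt{\Lambda(r)}}.$$

(b) **An exactly optimal primal-dual method.** On the same class, one constant step-size method has error at most $M_gM_HR/(2k+1)$ for all $k$. This is the minimax value at every $k$.

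(c) **Necessary and sufficient tests for non-bilinear coupling.** A multiple of $r$ can be forced on every method if and only if $\sum_k k\,r_k^2<\infty$. Under strong convexity the condition is $\sum_k k^3r_k^2<\infty$.

(d) **Sharpness of (1).** The exponent $1/2$ of the logarithm is optimal, and the $\liminf$ cannot be made a limit. The gain itself does not require finite dimension.

*Table 1. Summary of results. In all rows $H$ is Lipschitz.*

| Class | What one problem can force | Matching method | Result |
|---|---|---|---|
| $f=0$, $g$ affine | $e_k\ge cr_k$, with threshold $c=M_gM_HR/\sqrt{\Lambda(r)}$ | Algorithm 1 | Theorem 1 |
| Nonlinear $g$, convex $F$ | $e_k\ge cr_k$ for some $c>0$ iff $\sum k\,r_k^2<\infty$ | Algorithm 2, $q=1$ | Theorem 2 |
| Nonlinear $g$, strongly convex $F$ | $e_k\ge cr_k$ for some $c>0$ iff $\sum k^3r_k^2<\infty$ | Algorithm 2, $q=2$ | Theorem 3 |

**Comparison.** Our lower bounds need no linear-span assumption and cover randomized methods. The hard problem lives in $\ell_2$. It depends on the method and on $r$, but not on $k$. To our knowledge, the upper bounds in (a) and (b) and the lower bounds valid at all horizons are new. The upper bounds in (c) adapt the scheme and analysis of [21] and remove the boundedness of $g$. We do not determine the exact constant when $g$ is nonlinear, $f\ne0$, or strong convexity is assumed.

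**Paper structure.** Section 2 sets up the model and the cost $\Lambda$. Sections 3 and 4 treat affine and nonlinear coupling. Section 5 covers cone constraints, Section 6 reviews related work, and Section 7 concludes. The proofs are in the appendices.

## 2 Assumptions and Mathematical Tools

### 2.1 Notation and assumptions

We write $\operatorname{prox}_{h}(z):=\arg\min_x\{h(x)+\frac12\|x-z\|^2\}$ and $t_+:=\max\{t,0\}$, and we use standard convex analysis from [1]. After a translation, the starting point is the origin.

**Assumption 1** Problem (SP) has a saddle point $(x^\star,y^\star)$.

**Assumption 2** The data satisfy the following conditions.

(a) $f$ is convex and $L_f$-smooth. The function $h$ is proper, closed and $\mu$-strongly convex, with $\mu\ge0$.

(b) $H$ is convex and $M_H$-Lipschitz.

(c) $g$ is differentiable and $M_g$-Lipschitz. For each $y\in\operatorname{dom}H^*$, the function $\langle y,g(\cdot)\rangle$ is convex and $L_g\|y\|$-smooth.

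Every $y\in\operatorname{dom}H^*$ has $\|y\|\le M_H$. Hence $f+\langle y,g\rangle$ is $L$-smooth with $L:=L_f+L_gM_H$.

### 2.2 The oracle model

A *method* knows $f$, $g$ and the constants of the class. It learns about $h$ and $H$ through calls. A call sends a point $z$ and a step $\beta>0$ to one of the two functions. It returns the value at $z$ together with $\operatorname{prox}_{\beta h}(z)$ or $\operatorname{prox}_{\beta H}(z)$. By Moreau's identity, this also gives the proximal operator of $H^*$.

The method may make one preliminary call to $h$, and it then outputs $x^0$. In iteration $k\ge1$ it makes two calls, of either type, and outputs $x^k$. Queries and outputs are arbitrary measurable functions of the earlier answers and a random seed.

Free access to $f$ and $g$ only strengthens the lower bounds. Our algorithms use a constant number of values and gradients per iteration. Section 5 treats the opposite model, in which $h$ and $H$ are known and access to $g$ is counted.

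### 2.3 Error profiles and their cost

A *profile* is a positive nonincreasing sequence $r=(r_k)_{0\le k\le N}$, where $N\le\infty$. For weights $\omega_k>0$, put $\Omega_k:=\omega_0+2\sum_{j=1}^k\omega_j$. Define

$$\Lambda(r):=\inf\Big\{\frac1{\omega_0}+\sum_{k=1}^N\frac2{\omega_k}\ :\ 0<\omega_0\le\omega_1\le\cdots,\quad \Omega_k\le r_k^{-2}\text{ for all }k\Big\}\tag{2}$$

and

$$S_q(r):=\sum_{k=0}^N(k+1)^{2q-1}r_k^2,\qquad q\in\{1,2\}.$$

**Lemma 1** *The following statements hold.*

*(a) Let $N<\infty$, and take the lower convex envelope of the points $(0,0)$ and $(2k+1,r_k^{-2})$, $0\le k\le N$. Let $\omega_0$ be its slope on $[0,1]$ and $\omega_k$ its slope on $[2k-1,2k+1]$. These weights attain (2). With $\omega_{N+1}:=\infty$ and $d_k:=\omega_k^{-2}-\omega_{k+1}^{-2}\ge0$,*
$$\Lambda(r)=\sum_{k=0}^Nd_k\Omega_k,\qquad\text{and}\qquad \Omega_k=r_k^{-2}\ \text{ whenever }d_k>0.$$

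*(b) If $N=\infty$, then $\Lambda(r)=\lim_n\Lambda(r_0,\dots,r_n)$, and (2) is attained when it is finite.*

*(c) $\frac23S_1(r)\le\Lambda(r)\le64\,S_1(r)$.*

**Proof** See Appendix A.2. □

For a positive sequence $s=(s_i)_{i\ge1}$, let

$$W_k(s):=\sum_{i=1}^{2k+1}\frac1{s_i},\qquad Q(s):=\sum_i\frac1{s_i}\Big(\sum_{j\ge i}s_j\Big)^2 .$$

**Lemma 2** *For every profile $r$ there is a positive nonincreasing sequence $s$, finite-valued if $S_1(r)<\infty$, such that*
$$s_{2k+1}\ge(2k+1)r_k^2,\qquad \sum_is_i=64\,S_1(r),\qquad Q(s)\le2^{12}S_2(r).$$
*In particular, $W_k(s)\le r_k^{-2}$.*

**Proof** See Appendix A.1. □

## 3 The Exact Law: Affine Coupling

In this section $f=0$, $g(x)=Ax-b$ and $\|x^\star\|\le R$. We normalize to $M_g=M_H=1$ by replacing $g$, $H$ and $h$ with $g/M_g$, $H(M_g\,\cdot)/(M_gM_H)$ and $h/(M_gM_H)$.

### 3.1 The derivation and the complete algorithm

Since $\|A\|\le1$, the map $x\mapsto(Ax,(I-A^*A)^{1/2}x)$ is an isometry. As in [14], it lifts (P) to a sum of two proximable functions. We apply Peaceman–Rachford splitting [10] to this sum, with varying steps and relaxations, and average the primal points with the weights $\omega_k$. The square root appears only in the analysis.

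> **Algorithm 1** (Reflected primal-dual method for a finite profile $r$)
>
> **Parameters.** Take $\omega_k,\Omega_k,d_k$ from Lemma 1(a). Set $\kappa:=R^2/\Lambda(r)$ and $\beta_{N+1}:=0$. For $0\le k\le N$, set
> $$\lambda_k:=2d_k\sqrt{\kappa\Omega_k},\quad \beta_k:=\frac{\omega_k}2\sum_{j=k}^N\lambda_j,\quad \alpha_k:=\beta_k+\beta_{k+1},\quad \rho_k:=\frac{1+\omega_k/\omega_{k+1}}{\alpha_k}.$$
>
> **Initialization.** Set $x^0=z^0=p^0:=\operatorname{prox}_{\beta_0h}(0)$ and $v^0:=g(x^0)$.
>
> **For** $k=0,\dots,N-1$, update
> $$\begin{aligned}
> y^k&:=\operatorname{prox}_{\rho_kH^*}(\rho_kv^k),\\
> p^{k+1}&:=\operatorname{prox}_{\beta_{k+1}h}(z^k-\alpha_kA^*y^k),\\
> z^{k+1}&:=2p^{k+1}-z^k+\alpha_kA^*y^k,\\
> v^{k+1}&:=2g(p^{k+1})-v^k+\alpha_ky^k,\\
> x^{k+1}&:=(\Omega_kx^k+2\omega_{k+1}p^{k+1})/\Omega_{k+1}.
> \end{aligned}$$

**Per-iteration complexity.** An iteration uses one proximal operator of each function and one product with each of $A$ and $A^*$.

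### 3.2 Convergence rate analysis

The first lemma bounds a weighted average of the ratios $e_k/r_k$.

**Lemma 3** *On the normalized problem, Algorithm 1 satisfies*
$$\sum_{k=0}^N\frac{d_k\Omega_k}{\Lambda(r)}\cdot\frac{e_k}{r_k}\le\frac R{\sqrt{\Lambda(r)}}.$$

**Proof** See Appendix B.1. □

The second lemma supplies the hard problems for this section and the next.

**Lemma 4** *Let $N\le\infty$, and let $(s_i)_{1\le i\le2N+1}$ be positive, nonincreasing and summable. Let $\mu\in\{0,1\}$, and assume $Q(s)\le1/8$ if $\mu=1$. Fix a method and $\varepsilon,\eta\in(0,1)$. Then there is a problem on $\ell_2$ satisfying Assumptions 1 and 2, with $f=0$, $g(x)=x$, $M_H=1$ and $\|x^\star\|^2\le\sum_is_i$, such that with probability at least $1-\eta$,*
$$e_k\ge(1-\mu/2)(1-\varepsilon)\,W_k(s)^{-1/2}\qquad\text{for all }k\le N.$$

**Proof** See Appendix B.2. □

**Theorem 1** *Consider the problems on $\ell_2$ that satisfy Assumptions 1 and 2 with $f=0$, $\mu=0$, $g$ affine and $\|x^\star\|\le R$. Let $r$ be a profile and $c^\star:=M_gM_HR/\sqrt{\Lambda(r)}$.*

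*(a) If $N<\infty$, Algorithm 1 gives $\min_{k\le N}e_k/r_k\le c^\star$ on every problem of the class.*

*(b) Let $N\le\infty$, $0<c<c^\star$ and $\eta\in(0,1)$. For every method there is a problem of the class on which, with probability at least $1-\eta$, we have $e_k\ge c\,r_k$ for all $k\le N$.*

*Consequently, for every finite or infinite profile, over deterministic methods,*
$$\inf_{\rm methods}\ \sup_{\rm problems}\ \inf_k\frac{e_k}{r_k}=c^\star.$$

**Proof** See Appendix B.3. □

**Corollary 1** *Run Algorithm 1 on the normalized problem with $\omega_k\equiv1$, $\beta_k\equiv R$, $\alpha_k\equiv2R$ and $\rho_k\equiv1/R$. On the class of Theorem 1, the errors for the original problem satisfy*
$$e_k\le\frac{M_gM_HR}{2k+1}\qquad\text{for all }k\ge0.$$
*No method has a smaller worst-case error at any $k$.*

**Proof** See Appendix B.3. □

**Remark 1 (Two horizons)** Let $r_k=a$ for $k\le m$ and $r_k=a'<a$ for $m<k\le N$, where $(2m+1)a^2\ge(2N+1)a'^2$. Lemma 1 gives
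$$\Lambda(r)=(2m+1)^2a^2+\frac{4(N-m)^2}{a'^{-2}-a^{-2}}.$$
Both errors can be forced if this is below $(M_gM_HR)^2$, and they cannot if it is above. Thus, as $a$ approaches the worst case for iteration $m$, the error that can also be forced at iteration $N$ tends to zero.

**Remark 2 (Dimension)** The upper bounds hold in all Hilbert spaces. For deterministic methods and finite $N$, the lower bound already holds in $\mathbb R^{5N+3}$; see Appendix B.2.

## 4 Summability Tests: Non-Bilinear Coupling

We now allow a smooth term $f$ and a nonlinear map $g$. The index $q=1$ refers to the convex case, and $q=2$ to the case $\mu>0$.

### 4.1 The complete algorithm

The following is the augmented Lagrangian scheme of [21], written with one primal proximal step, an averaging step, and no dual projection. It does not depend on a profile.

> **Algorithm 2** (Accelerated primal-dual method, $q\in\{1,2\}$)
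>
> **Parameters.** Choose any $\rho_0>0$ if $q=1$, and $\rho_0:=\mu/(2M_g^2)$ if $q=2$. Set
> $$\tau_k:=\frac{q+1}{k+q+1},\qquad\rho_k:=\frac{\rho_0}{\tau_k^{q}},\qquad L_k:=L+2\rho_kM_g^2,\qquad\beta_k:=\frac1{\tau_kL_k}.$$
>
> **Initialization.** Set $x^0=z^0:=0$ and $\tilde y^0=\Theta^0:=0$.
>
> **For** $k=0,1,\dots$, update
> $$\begin{aligned}
> \hat x^k&:=(1-\tau_k)x^k+\tau_kz^k,\\
> y^{k+1}&:=\operatorname{prox}_{\rho_kH^*}\big(\tilde y^k+\rho_kg(\hat x^k)\big),\\
> z^{k+1}&:=\operatorname{prox}_{\beta_kh}\big(z^k-\beta_k[\nabla f(\hat x^k)+g'(\hat x^k)^*y^{k+1}]\big),\\
> x^{k+1}&:=(1-\tau_k)x^k+\tau_kz^{k+1},\\
> \Theta^{k+1}&:=g(x^{k+1})-g(\hat x^k)+(y^{k+1}-\tilde y^k)/\rho_k,\\
> \tilde y^{k+1}&:=\tilde y^k+\tfrac{\rho_k}2\big[\Theta^{k+1}-(1-\tau_k)\Theta^k\big].
> \end{aligned}$$

### 4.2 Convergence rate analysis

Let $E:=\|y^\star\|^2+\frac12\rho_0L_0\|x^\star\|^2$. In both theorems, $r$ is an infinite profile, $\eta\in(0,1)$, and all problems satisfy Assumptions 1 and 2.

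**Theorem 2 (Convex case)**

*(a) On every problem, Algorithm 2 with $q=1$ satisfies*
$$\sum_{k\ge1}(k+1)e_k^2\le\frac{8E(E+8M_H^2)}{\rho_0^2}.$$
*Hence $\liminf_k e_k/r_k=0$ whenever $S_1(r)=\infty$.*

*(b) Suppose $S_1(r)<\infty$. For every method there is a problem on $\ell_2$, with $f=0$, $g$ linear and $\|x^\star\|\le R$, such that with probability at least $1-\eta$,*
$$e_k\ge\frac{M_gM_HR}{9\sqrt{S_1(r)}}\;r_k\qquad\text{for all }k\ge0.$$

**Theorem 3 (Strongly convex case)** *Let $\mu>0$.*

*(a) On every problem, Algorithm 2 with $q=2$ satisfies*
$$\sum_{k\ge1}(k+1)^3e_k^2\le\frac{162E(E+8M_H^2)}{\rho_0^2}.$$
*Hence $\liminf_k e_k/r_k=0$ whenever $S_2(r)=\infty$.*

*(b) Suppose $S_2(r)<\infty$. For every method there is a problem on $\ell_2$, with $f=0$ and $g$ linear, such that with probability at least $1-\eta$,*
$$e_k\ge\frac{M_g^2M_H^2}{10^3\mu\sqrt{S_2(r)}}\;r_k\qquad\text{for all }k\ge0.$$

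**Proof** See Appendix C.1 for parts (a) and Appendix C.2 for parts (b). □

The two theorems settle how far (1) can be improved.

**Corollary 2** *Let $q\in\{1,2\}$ and $\varepsilon>0$, and consider the corresponding class.*

*(a) On every problem, Algorithm 2 has $\min_{j\le k}e_j=o(k^{-q})$. Moreover, the set of $k$ with $e_k>\varepsilon/(k^q\sqrt{\log k})$ has logarithmic density zero.*

*(b) For every method there are a problem on $\ell_2$ and $c>0$ such that, with probability at least $1-\eta$,*
$$e_k\ge\frac{c}{(k+2)^q\,\log^{1/2+\varepsilon}(k+2)}\qquad\text{for all }k.$$

*(c) For every method and every sequence $\varphi_k\to\infty$, there is a problem on $\ell_2$ such that $\limsup_kk^q\varphi_ke_k=\infty$ with probability at least $1-\eta$.*

**Proof** See Appendix C.3. □

**Remark 3** The tests are unchanged if a method may make $2m$ calls per iteration for a fixed $m$. Split each iteration into $m$ iterations and use the profile $(r_{\lfloor k/m\rfloor})_k$.

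## 5 Application to Cone Constrained Problems

Let $\mathcal K$ be a closed convex cone with dual cone $\mathcal K^*$, and consider

$$F^\star:=\min_x\{F(x):g(x)\in-\mathcal K\}.\tag{CP}$$

As in [21], we measure the error by $\mathcal E(x):=\max\{|F(x)-F^\star|,\ \operatorname{dist}(g(x),-\mathcal K)\}$.

**Theorem 4** *Let $q\in\{1,2\}$, with $\mu>0$ if $q=2$.*

*(a) Suppose that Assumption 2(a) holds, that Assumption 2(c) holds for all $y\in\mathcal K^*$, and that (CP) has a KKT pair with $\|y^\star\|\le R_y$ for a known $R_y>0$. Then Algorithm 2 with $H:=2R_y\operatorname{dist}(\cdot,-\mathcal K)$ gives $\sum_{k\ge1}k^{2q-1}\mathcal E(x^k)^2<\infty$.*

*(b) Let $\mathcal K=\{0\}$, with $F=0$ if $q=1$ and $F=\frac12\|\cdot\|^2$ if $q=2$. Consider a deterministic method that knows $F$ and makes two calls of the form $x\mapsto Ax-b$ or $y\mapsto A^*y$ per iteration. If $S_q(r)<\infty$, there are $c>0$ and $g(x)=Ax-b$ on $\ell_2$, with $\|A\|\le1$ and a KKT pair satisfying $\|x^\star\|,\|y^\star\|\le1$, such that*
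$$\|g(x^k)\|\ge c\,r_k\qquad\text{for all }k.$$
*For $q=1$ one can take $c=1/\sqrt{\Lambda(r)}$.*

**Proof** See Appendix D. □

Take $h=0$ and $H=\|\cdot\|$ in part (b). It follows that the value $c^\star$ of Theorem 1 is also exact for deterministic methods that know $h$ and $H$ and pay only for products with $A$ and $A^*$.

## 6 Overview of Related Work

**Rates beyond the worst case.** Little-$o$ improvements are known for splitting schemes [5], Nesterov's method [2] and fixed-point iterations [4], among others. The logarithmic rates for primal-dual methods come from [18,21]. The one-step estimate in Appendix C.1, and the summability that it yields, follow the proofs of [21, Theorems 3 and 6].

**Slow convergence on a fixed problem.** The closest antecedent of our tests is the work of Siegel and Wojtowytsch [17]. They show that integrability conditions describe the decay of gradient flow and of the heavy-ball flow in Hilbert space. Our proof of Corollary 2(c) uses their device of widely separated scales. Yang et al. [20] exclude a universal remainder rate for the Chambolle–Dossal method. These results concern specified dynamics, whereas ours cover all methods in the oracle model. In numerical linear algebra, prescribing an entire residual curve is familiar from [7].

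**Lower bounds and exact complexity.** The value $1/(2k+1)$ is the classical Chebyshev bound for linear equations [12]. Corollary 1 shows that an arbitrary convex $h$ and an arbitrary Lipschitz convex $H$ cost nothing more. Splitting a chain between two proximal oracles, with flat regions that defeat randomization, is an idea of Woodworth and Srebro [19]. We use an infinite chain with weights fitted to the profile. Exact single-horizon complexities are known for smooth minimization [6,9], smooth plus proximable minimization [8] and fixed-point residuals [16]. For splitting methods, [5] gives $O(1/k)$ bounds for averaged Peaceman–Rachford iterates, and [11] gives sharp last-iterate objective bounds for Douglas–Rachford splitting.

## 7 Conclusions

For (SP) on $\ell_2$ with Lipschitz $H$, one summability condition decides which nonincreasing rates a fixed problem can force on every method. The logarithmic gain in (1) holds in every dimension, and its exponent is optimal in $\ell_2$. For affine coupling without a smooth term, the threshold is known exactly for every profile. The exact profile constants for nonlinear coupling and for the strongly convex case are not determined here.

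## A Proofs of the Preliminary Lemmas

### A.1 Proof of Lemma 2

Assume $S_1(r)<\infty$, since otherwise there is nothing to prove. Put $a_m:=1-\frac1{8(m+1)}$ and
$$s_i:=8\sum_{m=0}^Nr_m^2a_m^{i-1}.$$
This sequence is nonincreasing, and summing the geometric series gives $\sum_is_i=64S_1(r)$.

For $\lfloor k/2\rfloor\le m\le k$ we have $r_m\ge r_k$, and Bernoulli's inequality gives $a_m^{2k}\ge\frac12$. There are at least $k/2+1$ such indices, so $s_{2k+1}\ge(2k+4)r_k^2$. Hence $W_k(s)\le(2k+1)/s_{2k+1}\le r_k^{-2}$.

Finally, by the Cauchy–Schwarz inequality,
$$\Big(\sum_{j\ge i}s_j\Big)^2=\Big(\sum_m8r_m^2a_m^{i-1}\cdot8(m+1)\Big)^2\le s_i\sum_m8r_m^2a_m^{i-1}\cdot64(m+1)^2.$$
Dividing by $s_i$ and summing over $i$ gives $Q(s)\le2^{12}S_2(r)$. □

### A.2 Proof of Lemma 1

(a) The slopes of the envelope are positive and nondecreasing, and its value at $2k+1$ is $\Omega_k$. So $\omega$ is feasible. The envelope meets the data at each breakpoint and at the last point, which gives $\Omega_k=r_k^{-2}$ when $d_k>0$. With $\Omega_{-1}:=0$, summation by parts shows that the objective in (2) equals
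$$\sum_k\frac{\Omega_k-\Omega_{k-1}}{\omega_k^2}=\sum_kd_k\Omega_k.$$
Let $\omega'$ be any feasible point. Since $1/\omega_k'\ge1/\omega_k-(\omega'_k-\omega_k)/\omega_k^2$, its objective exceeds that of $\omega$ by at least $\sum_kd_k(\Omega_k-\Omega_k')\ge0$.

(b) The truncated costs increase to a limit $\ell\le\Lambda(r)$. Suppose $\ell<\infty$. The $k$-th optimal weight of each truncation lies in $[1/\ell,r_k^{-2}]$. A diagonal subsequence therefore converges to feasible weights for $r$. By Fatou's lemma, their objective is at most $\ell$.

(c) For the upper bound, take $s$ from Lemma 2 and $\omega_k:=1/s_{2k+1}$. Then $\Omega_k\le(2k+1)\omega_k\le r_k^{-2}$, and the objective is at most $\sum_is_i$.

The lower bound is a form of the Hardy–Knopp inequality for harmonic means. For feasible $\omega$ and $k\ge1$, Cauchy–Schwarz gives
$$\frac{(k+2)^2}{\Omega_k}\le\frac{k^2}{\Omega_{k-1}}+\frac2{\omega_k}.$$
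Summing over $k$ and using $r_k^2\le1/\Omega_k$ yields $\sum_{k\ge1}(2k+3)r_k^2\le\Lambda(r)$. Also $r_0^2\le\Lambda(r)$. Thus $S_1(r)\le\frac32\Lambda(r)$. □

## B Technical Proofs in Section 3

### B.1 Proof of Lemma 3: the bound for Algorithm 1

Since $d_N>0$, all of $\beta_0,\dots,\beta_N$ are positive. Define $y^N$ by the same formula as the other $y^k$; it is used only in this proof. For $0\le k\le N$, put
$$u^k:=v^k-y^k/\rho_k,\qquad \nu^k:=\omega_k(v^k-u^k),$$
$$h_k:=h(p^k)-h(x^\star),\qquad H_k:=H(u^k)-H(g(x^\star)).$$
Then $y^k\in\partial H(u^k)$, and the definition of $\rho_k$ gives
$$\alpha_ky^k=\big(\omega_k^{-1}+\omega_{k+1}^{-1}\big)\nu^k.\tag{3}$$

*Step 1: an energy inequality.* Let $B:=(I-A^*A)^{1/2}$ and $Ux:=(Ax,Bx)$, so that $U^*U=I$. Set $\zeta^0:=x^0$ and $\zeta^{k+1}:=2p^{k+1}-\zeta^k$, and define
$$Z^k:=\big(v^k-g(x^\star),\,B(\zeta^k-x^\star)\big),\qquad\tilde Z^k:=Z^k-\alpha_k(y^k,0).$$
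Then $Z^0=U(x^0-x^\star)$ and $Z^{k+1}=2U(p^{k+1}-x^\star)-\tilde Z^k$. By induction, $U^*Z^k=z^k-x^\star$.

Since $-x^0/\beta_0\in\partial h(x^0)$, we have
$$\|Z^0\|^2\le R^2-2\beta_0h_0.$$
By (3), the identity $v^k=u^k+\nu^k/\omega_k$, and $y^k\in\partial H(u^k)$,
$$\|Z^k\|^2-\|\tilde Z^k\|^2=2\alpha_k\langle y^k,u^k-g(x^\star)\rangle+d_k\|\nu^k\|^2\ge2\alpha_kH_k+d_k\|\nu^k\|^2.$$
By the optimality condition for $p^{k+1}$,
$$\|\tilde Z^k\|^2-\|Z^{k+1}\|^2=4\langle z^k-\alpha_kA^*y^k-p^{k+1},\,p^{k+1}-x^\star\rangle\ge4\beta_{k+1}h_{k+1}.$$
We add these inequalities and drop $\|\tilde Z^N\|^2$ to obtain
$$T+\sum_{k=0}^Nd_k\|\nu^k\|^2\le R^2,\qquad T:=2\beta_0h_0+\sum_{k=1}^N4\beta_kh_k+\sum_{k=0}^N2\alpha_kH_k.\tag{4}$$

*Step 2: the averages.* By (3), $v^k-\alpha_ky^k=u^k-\nu^k/\omega_{k+1}$. Hence
$$\omega_{k+1}v^{k+1}=\omega_kv^k+2\omega_{k+1}g(p^{k+1})-(\omega_k+\omega_{k+1})u^k.$$
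Since $g$ is affine, summing this recursion gives
$$\Omega_kg(x^k)=\sum_{j\le k}\omega_ju^j+\sum_{j<k}\omega_{j+1}u^j+\nu^k.$$
The weights on the $u^j$ add up to $\Omega_k$. Convexity of $h$ and $H$ and the Lipschitz property of $H$ now yield
$$\Omega_ke_k\le\omega_0h_0+\sum_{j=1}^k2\omega_jh_j+\sum_{j\le k}\omega_jH_j+\sum_{j<k}\omega_{j+1}H_j+\|\nu^k\|.\tag{5}$$

*Step 3: combining the horizons.* Multiply (5) by $\lambda_k$ and sum over $k$. Because $\omega_j\sum_{k\ge j}\lambda_k=2\beta_j$, the function values add up to exactly $T$. By (4) and the inequality $\lambda_kt-d_kt^2\le\kappa d_k\Omega_k$,
$$\sum_k\lambda_k\Omega_ke_k\le R^2+\sum_k\big(\lambda_k\|\nu^k\|-d_k\|\nu^k\|^2\big)\le R^2+\kappa\Lambda(r)=2R^2.$$
By Lemma 1(a), the left-hand side equals $2\sqrt\kappa\sum_kd_k\Omega_ke_k/r_k$. Dividing by $2\sqrt\kappa\,\Lambda(r)$ proves the claim. □

### B.2 Proof of Lemma 4: the hard problems

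*Step 1: construction.* Let $b_1,b_2,\dots$ be orthonormal vectors, to be chosen in Step 3. Put
$$t_0(x):=1,\qquad t_i(x):=\langle b_i,x\rangle/\sqrt{s_i},\qquad \delta_i:=\varepsilon2^{-i-2}.$$
For $0\le j\le2N$, define the *links*
$$\ell_j(x):=t_j(x)-t_{j+1}(x)-2\delta_j.$$
Let $C_{\rm odd}$ and $C_{\rm even}$ be the sets on which all odd, respectively all even, links are nonpositive. The problem is
$$h(x):=\tfrac\mu2\|x\|^2+\iota_{C_{\rm odd}}(x),\qquad H(x):=\operatorname{dist}(x,C_{\rm even}),$$
where $\iota_C$ is the indicator function of $C$.

Let $x^\star$ be the point in the closed span of the $b_i$ with $t_i(x^\star)=1-\sum_{j<i}2\delta_j\in(0,1]$. All links vanish at $x^\star$, and $\|x^\star\|^2\le\sum_is_i$.

Links of equal parity have orthogonal gradients, and $\|\nabla\ell_j\|^2=1/s_j+1/s_{j+1}$, where $1/s_0:=0$. So for either set $C$, summing over its own links,
$$\operatorname{proj}_C(x)=x-\sum_j\frac{\ell_j(x)_+}{\|\nabla\ell_j\|^2}\nabla\ell_j,\qquad\operatorname{dist}(x,C)^2=\sum_j\frac{\ell_j(x)_+^2}{\|\nabla\ell_j\|^2}.\tag{6}$$

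*Step 2: the error of a point.* Let $x\in C_{\rm odd}$; otherwise $\mathcal P(x)=\infty$. Telescoping gives
$$t_i(x^\star)-t_i(x)=\sum_{j<i}\ell_j(x)\le\sum_{j<i,\ j\text{ even}}\ell_j(x)_+.\tag{7}$$
If $|t_{2k+1}(x)|\le\delta_{2k+1}$, the left-hand side is at least $1-\varepsilon$ for $i=2k+1$. By Cauchy–Schwarz and (6),
$$|t_{2k+1}(x)|\le\delta_{2k+1}\quad\Longrightarrow\quad H(x)\ge(1-\varepsilon)W_k(s)^{-1/2}.\tag{8}$$

If $\mu=1$, multiply (7) by $s_it_i(x^\star)\in(0,s_i]$ and sum over $i$. Using $\|\nabla\ell_j\|^2\le2/s_{j+1}$, we get
$$\langle x^\star,x^\star-x\rangle\le\sum_{j\text{ even}}\ell_j(x)_+\sum_{i>j}s_i\le\sqrt{2Q(s)}\,H(x)\le\tfrac12H(x).$$
Therefore, for both values of $\mu$,
$$\mathcal P(x)-\mathcal P(x^\star)\ge(1-\mu/2)H(x).\tag{9}$$
In particular, $x^\star$ is a minimizer. Since $H$ is continuous, the subdifferential sum rule provides $y^\star$, so Assumption 1 holds.

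*Step 3: hiding the vectors.* Let $\mathcal P_n$ be the problem that keeps only the links $j<n$. It depends only on $b_1,\dots,b_n$. For $n\ge1$, call a point $z$ *$n$-blind* if $|t_i(z)|\le\delta_i$ for all $i\ge n$. At such a point all links $j\ge n$ are negative, and the same holds at $z/(1+\beta\mu)$. The proximal operators are
$$\operatorname{prox}_{\beta h}(z)=\operatorname{proj}_{C_{\rm odd}}\Big(\frac z{1+\beta\mu}\Big),\qquad\operatorname{prox}_{\beta H}(z)=z+\frac{\beta\,(\operatorname{proj}_{C_{\rm even}}(z)-z)}{\max\{\beta,H(z)\}}.$$
By (6), a call at an $n$-blind point has the same answer for $\mathcal P$ as for $\mathcal P_n$. A call to $h$ at a $1$-blind point even has the same answer as for $\mathcal P_0$, because $h$ does not contain $\ell_0$.

Consider a simulated run in which the preliminary call is answered from $\mathcal P_0$ and the $n$-th subsequent call from $\mathcal P_n$. We choose the $b_n$ inductively. The queries and outputs produced before the $n$-th answer form a finite family of random elements of $\ell_2$. They depend only on the seed and on $b_1,\dots,b_{n-1}$. Their $m$-th coordinates tend to zero almost surely as $m\to\infty$, and hence in probability. So there is an unused standard basis vector $b_n$ such that, with probability at least $1-\eta2^{-n}$, all these points satisfy $|t_n|\le\delta_n$. This choice does not depend on the realized seed.

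With probability at least $1-\eta$, all these events occur. In that case the preliminary query is $1$-blind and the $n$-th query is $n$-blind for every $n$. By induction, the true run coincides with the simulated one. The output $x^k$ precedes answer number $2k+1$, so $|t_{2k+1}(x^k)|\le\delta_{2k+1}$. Now (8) and (9) prove the lemma.

For a deterministic method and finite $N$, one can instead take $b_n$ orthogonal to the earlier $b_i$ and to all queries and outputs so far. These are at most $5N+2$ vectors, which justifies Remark 2. □

### B.3 Proofs of Theorem 1 and Corollary 1

We may assume $M_g=M_H=1$. Part (a) follows from Lemma 3, because the weights $d_k\Omega_k/\Lambda(r)$ sum to one.

For part (b), $c^\star>0$ implies $\Lambda(r)<\infty$. Take optimal weights in (2), put $\kappa:=R^2/\Lambda(r)$, and set
$$s_1:=\kappa/\omega_0,\qquad s_{2k}=s_{2k+1}:=\kappa/\omega_k\quad(k\ge1).\tag{10}$$
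Then $s$ is nonincreasing, $\sum_is_i=R^2$, and $W_k(s)^{-1/2}=\sqrt{\kappa/\Omega_k}\ge c^\star r_k$. Apply Lemma 4 with $\mu=0$ and $\varepsilon=1-c/c^\star$.

The minimax formula follows from (a) and (b). For an infinite profile, apply (a) to its truncations and use Lemma 1(b).

For Corollary 1, fix $N$ and take $r_0=\dots=r_N=1$. Then $\omega_k=1/(2N+1)$, $\Lambda(r)=(2N+1)^2$, and only $d_N$ is nonzero. This gives $\beta_k=R$ for $k\le N$, and $\alpha_k=2R$, $\rho_k=1/R$ for $k<N$. The averages depend only on the ratios of the weights, so $x^N$ is the iterate described in the corollary. Lemma 3 gives $e_N\le R/(2N+1)$, and Theorem 1(b) gives optimality. □

## C Technical Proofs in Section 4

### C.1 Proofs of Theorems 2(a) and 3(a)

Put $u^k:=g(x^k)-\Theta^k$. The update of $y^{k+1}$ gives $y^{k+1}\in\partial H(u^{k+1})$. For $k\ge1$, define
$$G_k:=F(x^k)+H(u^k)+\langle y^\star,\Theta^k\rangle-\mathcal P^\star.$$
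The Fenchel–Young inequality and Assumption 1 give $G_k\ge0$. Since $\|y^\star\|\le M_H$,
$$e_k\le G_k+2M_H\|\Theta^k\|.\tag{11}$$

*One iteration.* We drop the index $k$, mark index $k+1$ by a plus sign, and write $y:=y^{k+1}$. For $k=0$, terms with the factor $1-\tau_0=0$ are absent.

The function $\phi:=f+\langle y,g\rangle$ is convex and $L$-smooth, so
$$\phi(x^+)\le(1-\tau)\phi(x)+\tau\phi(x^\star)+\tau\langle\nabla\phi(\hat x),z^+-x^\star\rangle+\tfrac L2\|x^+-\hat x\|^2.$$
The proximal step gives
$$h(z^+)+\langle\nabla\phi(\hat x),z^+-x^\star\rangle\le h(x^\star)+\tfrac{\tau L_k}2\big(\|z-x^\star\|^2-\|z^+-z\|^2\big)-\tfrac{\tau L_k+\mu}2\|z^+-x^\star\|^2.$$
The point $u^+$ minimizes $H-\langle y,\cdot\rangle$. Its value there is therefore at most $1-\tau$ times the value at $u$ plus $\tau$ times the value at $g(x^\star)$.

Combine these three facts with the convexity of $h$ and the identity $x^+-\hat x=\tau(z^+-z)$. With $D:=\Theta^+-(1-\tau)\Theta$, we obtain
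$$\begin{aligned}G^+\le{}&(1-\tau)G-\langle y-y^\star,D\rangle-\rho M_g^2\|x^+-\hat x\|^2\\&+\tfrac{\tau^2L_k}2\|z-x^\star\|^2-\tfrac{\tau^2L_k+\tau\mu}2\|z^+-x^\star\|^2.\end{aligned}\tag{12}$$

Now $y=\tilde y+\rho\Theta^+-\rho\xi$, where $\xi:=g(x^+)-g(\hat x)$ satisfies $\|\xi\|\le M_g\|x^+-\hat x\|$. The inner product in (12) splits into three terms:
$$\begin{aligned}
-\langle\tilde y-y^\star,D\rangle&=\tfrac1\rho\big(\|\tilde y-y^\star\|^2-\|\tilde y^+-y^\star\|^2\big)+\tfrac\rho4\|D\|^2,\\
-\rho\langle\Theta^+,D\rangle&=\tfrac\rho2\big((1-\tau)^2\|\Theta\|^2-\|\Theta^+\|^2-\|D\|^2\big),\\
\rho\langle\xi,D\rangle&\le\rho M_g^2\|x^+-\hat x\|^2+\tfrac\rho4\|D\|^2.
\end{aligned}$$
Substituting these into (12) and multiplying by $\rho$ gives
$$\begin{aligned}&\rho G^++\tfrac{\rho^2}2\|\Theta^+\|^2+\|\tilde y^+-y^\star\|^2+\tfrac\rho2(\tau^2L_k+\tau\mu)\|z^+-x^\star\|^2\\&\qquad\le(1-\tau)\rho G+\tfrac{(1-\tau)^2\rho^2}2\|\Theta\|^2+\|\tilde y-y^\star\|^2+\tfrac\rho2\tau^2L_k\|z-x^\star\|^2.\end{aligned}\tag{13}$$

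*Summation.* The parameters satisfy
$$\rho_{k+1}\tau_{k+1}^2L_{k+1}\le\rho_k(\tau_k^2L_k+\tau_k\mu).$$
For $q=1$, this holds because $\rho_k\tau_k^2L_k=\rho_0\tau_kL+2\rho_0^2M_g^2$ is nonincreasing. For $q=2$, it reduces to $(2k+7)/9\le(k+3)/3$.

For $k\ge1$, let $\Delta_k:=\rho_{k-1}-(1-\tau_k)\rho_k$. This equals $\rho_0/2$ if $q=1$ and $\rho_0(k+4)/9$ if $q=2$. Define
$$E_k:=\rho_{k-1}G_k+\tfrac{\rho_{k-1}^2}2\|\Theta^k\|^2+\|\tilde y^k-y^\star\|^2+\tfrac{\rho_k}2\tau_k^2L_k\|z^k-x^\star\|^2.$$
Then (13) gives $E_1\le E$ and
$$E_{k+1}\le E_k-\Delta_k\big(G_k+\tfrac{\rho_{k-1}}2\|\Theta^k\|^2\big).$$
Hence $\rho_{k-1}G_k\le E$, and the subtracted terms sum to at most $E$. By (11),
$$\sum_{k\ge1}\Delta_k\rho_{k-1}e_k^2\le\sum_{k\ge1}\Delta_k\big(2E\,G_k+8M_H^2\rho_{k-1}\|\Theta^k\|^2\big)\le2E(E+8M_H^2).$$
Finally, $\Delta_k\rho_{k-1}=\rho_0^2(k+1)/4$ for $q=1$, and $\Delta_k\rho_{k-1}\ge\rho_0^2(k+1)^3/81$ for $q=2$. This proves both bounds.

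If $\liminf_k e_k/r_k>0$, these bounds force $S_q(r)<\infty$. □

### C.2 Proofs of Theorems 2(b) and 3(b)

Theorem 2(b) follows from Theorem 1(b) and $\Lambda(r)\le64S_1(r)$.

For Theorem 3(b), measure $x$ in units of $M_gM_H/\mu$ and the objective in units of $M_g^2M_H^2/\mu$. We may then assume $\mu=M_g=M_H=1$. Take $s$ from Lemma 2 and put $\kappa:=2^{-15}/S_2(r)$. Then $Q(\kappa s)\le1/8$ and $W_k(\kappa s)^{-1/2}\ge\sqrt\kappa\,r_k$. Lemma 4 with $\varepsilon=1/2$ gives
$$e_k\ge\frac{\sqrt\kappa}4\,r_k\ge\frac{r_k}{10^3\sqrt{S_2(r)}}.\qquad\square$$

### C.3 Proof of Corollary 2

(a) The sums $\sum_{k/2\le j\le k}j^{2q-1}e_j^2$ tend to zero, which gives the first claim. Let $\mathcal B$ be the set of $k\ge2$ with $e_k>\varepsilon/(k^q\sqrt{\log k})$. Then $\sum_{k\in\mathcal B}1/(k\log k)<\infty$. By Kronecker's lemma, $\sum_{k\in\mathcal B,\,k\le n}1/k=o(\log n)$.

(b) The stated profile has $S_q(r)<\infty$.

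(c) Choose $1\le k_1<k_2<\cdots$ with $\varphi_{k_j}\ge4^j$, and put
$$r_k:=\max\{2^{-j}k_j^{-q}:k_j\ge k\}.$$
This is a profile, and $S_q(r)\le\sum_j4^{-j}(1+1/k_j)^{2q}<\infty$. Since $k_j^q\varphi_{k_j}r_{k_j}\ge2^j$, the claim follows from Theorem 2(b) or 3(b). □

## D Proof of Theorem 4

(a) The KKT pair is a saddle point of the penalized problem, and $\mathcal P^\star=F^\star$. The KKT conditions also give
$$F(x)-F^\star\ge-\langle y^\star,g(x)\rangle\ge-R_y\operatorname{dist}(g(x),-\mathcal K).$$
Hence $R_y\operatorname{dist}(g(x^k),-\mathcal K)\le e_k$ and $|F(x^k)-F^\star|\le e_k$. Now apply Theorem 2(a) or 3(a).

(b) For $q=1$, take $s$ from (10) with $R=1$. For $q=2$, take $s$ from Lemma 2, scaled so that $\sum_is_i\le1$ and $2Q(s)\le1$. If $N$ is finite, keep $s_1,\dots,s_{2N+1}$ and put $s_{2N+2}:=0$. In both cases $W_k(s)^{-1/2}\ge c\,r_k$, with $c$ as stated.

Let $m_j:=s_{2j-1}+s_{2j}$ and $n_j:=1/s_{2j}+1/s_{2j+1}$, where $1/s_0:=0$. For orthonormal vectors $b_1,b_2,\dots$, define
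$$t_0(x):=1,\qquad t_j(x):=\frac{\langle b_{2j},x\rangle}{\sqrt{m_j}},\qquad g(x):=\sum_{j=0}^N\frac{t_j(x)-t_{j+1}(x)}{\sqrt{n_j}}\,b_{2j+1}.$$
For $j\ge1$, Cauchy–Schwarz gives $(t_j-t_{j+1})^2/n_j\le s_{2j}t_j^2+s_{2j+1}t_{j+1}^2$. The linear part of the term $j=0$ contributes $s_1t_1^2$. Therefore $\|Ax\|^2\le\sum_jm_jt_j(x)^2\le\|x\|^2$.

The point $x^\star:=\sum_j\sqrt{m_j}\,b_{2j}$ is feasible, and $\|x^\star\|^2=\sum_is_i\le1$. For $q=1$, take $y^\star=0$. For $q=2$, take
$$y^\star:=\sum_j\sqrt{n_j}\Big(\sum_{i>2j}s_i\Big)b_{2j+1}.$$
It satisfies $A^*y^\star=-x^\star$ and $\|y^\star\|^2\le2Q(s)\le1$.

If a query is orthogonal to every $b_i$ with $i\ge n$, then the answer of either oracle depends only on $b_1,\dots,b_n$. We may therefore choose $b_n$ inductively, orthogonal to the earlier $b_i$ and to all queries and outputs that precede the $n$-th answer. With this choice, $t_{k+1}(x^k)=0$. Hence
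$$1=\sum_{j\le k}\big(t_j(x^k)-t_{j+1}(x^k)\big)\le\|g(x^k)\|\Big(\sum_{j\le k}n_j\Big)^{1/2}=\|g(x^k)\|\,W_k(s)^{1/2}.\qquad\square$$

## References

1. H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.
2. H. Attouch and J. Peypouquet. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. *SIAM J. Optim.*, 26, 2016.
3. A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Math. Program.*, 159:253–287, 2016.
4. R. I. Boţ, E. Chenchene, and J. M. Fadili. Fast Krasnoselskii–Mann method with overrelaxation and preconditioners. arXiv:2411.18574.
5. D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.
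6. Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 39, 2017.
7. A. Greenbaum, V. Pták, and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.*, 17, 1996.
8. U. Jang, S. Das Gupta, and E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.
9. D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 159, 2016.
10. P. L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16:964–979, 1979.
11. K. Liu and J. Hu. Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305, 2026.
12. A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 8, 1992.
13. Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103:127–152, 2005.
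14. D. O'Connor and L. Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. *Math. Program.*, 179, 2020.
15. Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 185, 2021.
16. J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In *International Conference on Machine Learning*, 2022.
17. J. W. Siegel and S. Wojtowytsch. A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces. arXiv:2310.17610, 2023.
18. Q. Tran-Dinh and Y. Zhu. Non-stationary first-order primal-dual algorithms with faster convergence rates. *SIAM J. Optim.*, 30, 2020.
19. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*, 2016.
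20. Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu, and T. Wu. No universal remainder rate for Chambolle–Dossal acceleration. arXiv:2609.31557, 2026.
21. Y. Zhu, D. Liu, and Q. Tran-Dinh. Accelerated primal-dual algorithms for a class of convex-concave saddle-point problems with non-bilinear coupling term. Preprint, 2020.
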